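# Conditional Predictive Inference Post Model Selection at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction intervals after selection among $\#\mathcal M$ least-squares models in Gaussian regression with random design, conditional on the training sample. Let $d$ be the residual degrees of freedom of the most complex candidate. Leeb (2009) bounded coverage error and relative excess length by terms of order $\sqrt{(1+\log\#\mathcal M)/d}$. We construct an interval, based on two selected models, whose coverage error is of order $d^{-1/2}$ however many candidates there are. If $\log\#\mathcal M$ is at most a small multiple of $d$, its relative excess length is of order at most $d^{-1/2}+(\log\#\mathcal M)/d$. The bounds hold in finite samples, with exponential tails and universal, non-explicit constants. For worst-case collections, the joint rate is optimal among constant-width intervals with an affine center, and no such interval based on a single model can improve on Leeb's rate.

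## 1. Introduction

### 1.1. Problem statement

We are given a training sample of size $n$ and a collection $\mathcal M$ of linear models. The sample is used once, for selection and fitting. The resulting prediction interval is then applied to many future observations, so its performance is judged conditional on the sample. The number $\#\mathcal M$ of candidates may far exceed $n$, and the number $|\mathcal M|$ of parameters in the largest candidate may be close to $n$. Put
$$d=n-|\mathcal M|.$$

For Gaussian data, Leeb (2008, 2009) analyzed an interval based on generalized cross-validation. For $0<\epsilon\le\log 2$, its conditional coverage is within $n^{-1/2}+\epsilon$ of the nominal level, and its log-length is within $\epsilon$ of that of the best infeasible single-model interval, outside an event of probability at most
$$11\,\#\mathcal M\,\exp\Big[-\frac d2\,\frac{\epsilon^2}{\epsilon+2}\Big].\tag{1}$$
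Selection thus costs $\sqrt{\log\#\mathcal M/d}$ in both coverage and length. We determine how much of this cost is necessary.

### 1.2. Overview of results

We keep the assumptions and the benchmark behind (1). For the interval constructed here and $0<\epsilon\le1$, we show that
$$P(\text{coverage error}>\epsilon)\le C\exp(-cd\epsilon^2),$$
$$P(\text{excess log-length}>\epsilon)\le C\exp(-cd\epsilon^2)+C\,\#\mathcal M\exp(-cd\epsilon).$$
The first bound does not involve $\#\mathcal M$. In the second, $\#\mathcal M$ is paired with $\epsilon$ rather than $\epsilon^2$. With $\exp(\sqrt d)$ candidates, for example, (1) gives errors of order $d^{-1/4}$. Ours are of order $d^{-1/2}$, the order for a single model fixed in advance. Section 5 gives matching lower bounds for constant-width intervals with an affine center.

The procedure selects two models on part of the data and refits them to all of the data. It averages the two fits and takes the width from the residuals that were not used for selection.

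### 1.3. The results in broader context

The closest work is Leeb (2009), extended to block shrinkage estimators by Leeb and Senitschnig (2018). Steinberger and Leeb (2023) and Liang and Barber (2023) obtain conditional coverage for stable algorithms. Our coverage bound needs no stability of the selection rule.

Yang and Kuchibhotla (2021) select among conformal sets without distributional assumptions. They either incur a $\sqrt{\log\#\mathcal M}$ term in coverage or recalibrate on a further part of the sample, and their candidates are fitted on a subsample. In the present setting it is costly to withhold data from the fit. Dropping $d/2$ observations roughly doubles the prediction variance of the largest model when $d\ll n$.

For a fixed dictionary of predictors, it is classical that averaging attains the rate $\log\#\mathcal M/n$ and selection does not (Tsybakov, 2003; Juditsky, Rigollet and Tsybakov, 2008). Our two-step rule adapts the star algorithm of Audibert (2007); see also Lecué and Mendelson (2009). Leung and Barron (2006), Bellec (2018) and Peng (2026) aggregate estimators on their own training sample, for fixed design and in-sample loss. Ando and Komaki (2023) study the limiting out-of-sample risk of model averages. Our variance estimator is related to the corrected generalized cross-validation of Bellec et al. (2023).

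Here the benchmark is the smallest *realized* out-of-sample variance among the full-sample fits, and the variance of the selected predictor must be estimated with an error free of $\#\mathcal M$. This takes two tools: a comparison inequality for pairs of fits (Proposition 3.1), and a calibration bound that holds conditionally on the selection sample (Lemma C.1). Proofs are in the appendices.

## 2. The data-generating process and quantities of interest

Consider
$$y=\sum_{j\ge1}x_j\theta_j+\zeta,\qquad x_1=1.\tag{2}$$
The $x_j$, $j>1$, and $\zeta$ are jointly nondegenerate Gaussian, $\zeta$ is centered and uncorrelated with the $x_j$, and the series converges in $L_2$. All parameters are unknown and otherwise unrestricted. The training sample $(X,Y)$ consists of $n$ independent copies of $(x,y)$, and $(x^{(f)},y^{(f)})$ is a further independent copy.

The collection $\mathcal M$ is finite. Each $m\in\mathcal M$ contains the intercept and has $|m|<n-1$ parameters. Let $\hat y^{(f)}(m)$ be its least-squares predictor, fitted to the whole sample. Then
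$$\hat y^{(f)}(m)-y^{(f)}\mid X,Y\ \sim\ N(\nu(m),\delta^2(m)).$$
With $q_{\alpha/2}$ the upper $\alpha/2$ normal quantile, the infeasible interval $\hat y^{(f)}(m)-\nu(m)\pm q_{\alpha/2}\delta(m)$ has conditional coverage $1-\alpha$. The shortest of these intervals belongs to
$$m_\circ=\operatorname*{argmin}_{m\in\mathcal M}\delta^2(m).$$

Throughout, $c$ and $C$ are positive universal constants whose values may change from line to line. In particular, all upper bounds are uniform in $n$, in $\mathcal M$, and over the processes (2).

## 3. Comparing and selecting models

To remove the intercept, replace the observations $v^{(1)},\dots,v^{(n)}$ of each variable by the Helmert contrasts
$$\frac{v^{(1)}+\dots+v^{(i)}-i\,v^{(i+1)}}{\sqrt{i(i+1)}},\qquad i=1,\dots,n-1.$$
Regression on these contrasts, without intercept, gives the usual slopes. Put $k=\lfloor d/2\rfloor$. Let $B$ index the last $k$ contrasts and $A$ the others.

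Let $\tilde r(m)$ be the residual vector from fitting $m$ to the contrasts in $A$. Define
$$S(m)=\log\Big(\frac{\|\tilde r(m)\|^2}{n-k-|m|}\cdot\frac{n-1}{n-|m|}\Big),\qquad
\hat D(m,m')=\Big\|\frac{\tilde r(m)}{\|\tilde r(m)\|}-\frac{\tilde r(m')}{\|\tilde r(m')\|}\Big\|.$$
Although computed from $A$ alone, $S(m)$ estimates the full-sample quantity $\log\delta^2(m)$. Write $\operatorname{corr}(m,m')$ for the correlation, given $(X,Y)$, between the prediction errors of $\hat y^{(f)}(m)$ and $\hat y^{(f)}(m')$.

**Proposition 3.1.** *Fix $m,m'\in\mathcal M$, let $1\le t\le ck$, and put $s=\sqrt{t/k}$. With probability at least $1-C\exp(-t)$,*
$$\Big|S(m)-S(m')-\log\frac{\delta^2(m)}{\delta^2(m')}\Big|\le C\big(\hat D(m,m')\,s+s^2\big),\tag{3}$$
$$\sqrt{2-2\operatorname{corr}(m,m')}\ \ge\ \hat D(m,m')/34-Cs.\tag{4}$$

By (3), nearby models can be compared accurately. By (4), averaging distant models reduces the variance. We therefore select
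$$\hat m_1=\operatorname*{argmin}_{m\in\mathcal M}S(m),\qquad
\hat m_2=\operatorname*{argmin}_{m\in\mathcal M}\big\{S(m)-\lambda\hat D^2(m,\hat m_1)\big\},\tag{5}$$
where $\lambda=10^{-4}$ and ties are broken in a fixed order. Set
$$\hat y_\diamond^{(f)}=\tfrac23\,\hat y^{(f)}(\hat m_1)+\tfrac13\,\hat y^{(f)}(\hat m_2),$$
and let $\delta_\diamond^2$ be the conditional variance of its prediction error.

**Corollary 3.2.** *For $0<\epsilon\le1$,*
$$P\Big(\log\frac{\delta_\diamond^2}{\delta^2(m_\circ)}>\epsilon\Big)\le C\,\#\mathcal M\exp(-cd\epsilon).$$

## 4. Predictive inference based on the selected models

Let $H(m)$ be the hat matrix of $m$ on all $n-1$ contrasts. Let $R(m)$ be the $B\times B$ block of $I-H(m)$, and let $r_B(m)$ consist of the full-sample residuals indexed by $B$. Put
$$\ell(m)=\frac{\sqrt k\;r_B(m)}{\operatorname{tr}R(m)}.$$
Writing $\operatorname{cond}$ for the ratio of the extreme eigenvalues, check whether
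$$\max_{i=1,2}\operatorname{cond}R(\hat m_i)\le10^4\quad\text{and}\quad\|\ell(\hat m_2)\|\le\tfrac32\|\ell(\hat m_1)\|.\tag{6}$$

* If (6) holds, set $\hat y^{(f)}=\hat y^{(f)}_\diamond$ and $\hat\delta=\|\frac23\ell(\hat m_1)+\frac13\ell(\hat m_2)\|$.
* Otherwise, let $\hat y^{(f)}$ use the slopes of $\hat m_1$ fitted on $A$, with the intercept that makes the fit pass through the full-sample means. Let $\hat\delta^2$ be the mean squared error of these slopes on the contrasts in $B$.

The second case protects coverage when $\mathcal M$ is very large. Write $\mathbb L=N(\nu,\delta^2)$ for the conditional law of $\hat y^{(f)}-y^{(f)}$, and put $\hat{\mathbb L}=N(0,\hat\delta^2)$.

**Theorem 4.1.** *For $0<\epsilon\le1$,*
$$P\Big(\|\hat{\mathbb L}-\mathbb L\|_{TV}+\big|\log(\hat\delta/\delta)\big|>\epsilon\Big)\le C\exp(-cd\epsilon^2).$$
*This remains true if (5) is replaced by any rule that chooses two members of $\mathcal M$ from the contrasts in $A$.*

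Our main result concerns the interval
$$\mathcal I:\qquad \hat y^{(f)}\pm q_{\alpha/2}\,\hat\delta .$$

**Theorem 4.2.** *For $0<\epsilon\le1$ and $0<\alpha<1$,*
$$P\Big(\big|P(y^{(f)}\in\mathcal I\mid X,Y)-(1-\alpha)\big|>\epsilon\Big)\le C\exp(-cd\epsilon^2),\tag{7}$$
$$P\Big(\log\frac{\hat\delta}{\delta(m_\circ)}>\epsilon\Big)\le C\exp(-cd\epsilon^2)+C\,\#\mathcal M\exp(-cd\epsilon).\tag{8}$$

The bound (8) is one-sided because an average can predict better than every candidate. In that case (7) still holds on both sides.

## 5. Optimality of the rate

Call an interval *affine* if it has the form $\check y^{(f)}\pm q_{\alpha/2}\check\delta$, where $\check\delta>0$ is any function of $(X,Y)$, and $\check y^{(f)}$ is affine in finitely many coordinates of $x^{(f)}$ with coefficients depending on $(X,Y)$. Call it *single-model* if, in addition, $\check y^{(f)}$ involves only the regressors of one data-dependent member of $\mathcal M$. The fitting method is arbitrary.

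**Theorem 5.1.** *There are universal constants $c,d_0$, and for each $\alpha\in(0,1)$ a constant $c_\alpha>0$, with the following property. For all integers $d\ge d_0$, $n\ge d+2$ and $1\le K\le\exp(d)$, there is a collection with $\#\mathcal M=K$ and $n-|\mathcal M|=d$ such that every affine interval $\check{\mathcal I}$ satisfies*
$$\sup P\Big(P(y^{(f)}\in\check{\mathcal I}\mid X,Y)<1-\alpha-\epsilon\ \text{ or }\ \log\frac{\check\delta}{\delta(m_\circ)}>\epsilon\Big)\ge c$$
*for $\epsilon=c_\alpha(d^{-1/2}+(\log K)/d)$. The supremum is over the processes (2). For single-model intervals, the same holds with $\epsilon=c_\alpha\sqrt{(1+\log K)/d}$.*

## 6. Conclusion

Measure an affine interval by the larger of its undercoverage and its excess log-length. For large $d$ and $\log\#\mathcal M\le cd$, the optimal worst-case order is
$$d^{-1/2}+(\log\#\mathcal M)/d.$$
With one selected model, the order given by (1) cannot be improved. Two selected models attain the optimum.

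Like (1), these results assume Gaussian data. Unlike (1), they have non-explicit constants. The tuning values in (5) and (6) were chosen to keep the proofs simple and have not been optimized for practice.

## Appendix A. Preliminaries

Let $1\le t\le ck$ and $s=\sqrt{t/k}$. By decreasing $c$, we may assume that $k$ is large and $s$ is small. "Whp" means outside an event of probability at most $C\exp(-t)$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|U\|_q=(E\|U\|^q)^{1/q}$, and $\bar v=v/\|v\|$.

We use the following standard facts.

**(F1)** A 1-Lipschitz function $F$ of a standard Gaussian vector $g$ satisfies $\operatorname{Var}F\le1$ and $P(|F-EF|>x)\le2\exp(-x^2/2)$. In particular, $\|Tg\|_q\le\|T\|_F+C\sqrt q\|T\|$ for fixed $T$, and $|\chi_j^2-j|\le C(\sqrt{jt}+t)$ whp. Also, $\|(\chi^2_h/h)^{\pm1}-1\|_q\le C\sqrt{q/h}$ for $1\le q\le ch$.

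**(F2)** Let $Z$ be a $k\times h$ standard Gaussian matrix. For fixed $T$, $E\|ZT\|\le\|T\|_F+\sqrt k\|T\|$ (Halko, Martinsson and Tropp, 2011, Proposition 10.1). If $h\ge k$, the singular values of $Z$ lie in $\sqrt h\pm(\sqrt k+x)$ with probability at least $1-2\exp(-x^2/2)$ (Davidson and Szarek, 2001, Theorem II.13).

**(F3)** Let $W$ be a $p\times p$ standard Wishart matrix with $N=p+h$ degrees of freedom, $h\ge4$. For a unit vector $v$, $1/\langle v,W^{-1}v\rangle\sim\chi^2_{h+1}$. For $x\ge1$,
$$P\big(\|W^{-1}\|^{1/2}>3x\sqrt N/(h+1)\big)\le x^{-(h+1)}$$
(Halko, Martinsson and Tropp, 2011, Proposition 10.4). Hence $\|W^{-1}\|_q\le CN/h^2$ for $q\le ch$.

**Geometric formulation.** Let $\mathcal H$ be the span of the centered versions of $y$ and of the regressors occurring in $\mathcal M$, with covariance as inner product. The contrasts define a standard Gaussian matrix $G:\mathcal H\to\mathbb R^N$, independent of the sample means. Here $N=n-1$, or $N=n-1-k$ if only $A$ is used.

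Consider a fit through the sample means with slopes $b_j$ computed from the contrasts. Let $v\in\mathcal H$ be the centered version of $y-\sum b_jx_j$. The prediction error has conditional variance $\|v\|^2$, and its conditional mean divided by $\|v\|$ is $N(0,1/n)$.

A *configuration* $(E,u)$ consists of a subspace $E\subset\mathcal H$ and a unit vector $u\perp E$, with $h=N-\dim E\ge k$. Let $P$ be the projection onto $E$, $V=E+\mathbb Ru$, $G_E=G|_E$, $W=G_E^\top G_E$, and let $H$ be the projection onto $GE$. Put
$$\xi=W^{-1}G_E^\top Gu,\qquad e=u-\xi,\qquad r=Ge=(I-H)Gu,$$
$$\Phi=\log(\|r\|^2/h),\qquad\Psi=\log(h\|e\|^2/N).$$
Primes refer to a second configuration.

A model $m$ defines a configuration: $E$ is the span of its centered regressors, and $\sigma(m)u$ is the component of the centered response orthogonal to $E$. For $N=n-1$, its residual vector is $\sigma(m)r$ and its prediction error corresponds to $v=\sigma(m)e$.

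We have $\|r\|^2\sim\chi_h^2$, independently of $G_E$. Given $G_E$, $\xi\sim N(0,W^{-1})$. By (F3) and rotational invariance, $\xi\sim g/\chi_{h+1}$, with $g$ standard Gaussian in $E$ and independent of the denominator; compare Breiman and Freedman (1983). Since $\|e\|^2=1+\|\xi\|^2$, (F1) gives
$$|\Phi|+|\Psi|\le Cs\ \text{ whp},\qquad\big\|\,\|e\|^{-2}\big\|_q\le Ch/N\quad(q\le ch).\tag{9}$$

Let $G_S$ be the $h$-row matrix that represents $(I-H)G$ in an orthonormal basis of $(GE)^\perp$ chosen as a function of $G_E$. Conditioning on $G_E$ shows:

**(F4)** $G_S$ vanishes on $E$, is standard Gaussian on $E^\perp$, and is independent of $(G_E,HG)$.

## Appendix B. Two fits on the same sample

The first lemma adapts the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986).

Let $\Omega$ be skew-symmetric on $\mathcal H$ with $\Omega E\subset E^\perp$. There are then $b\in E$, $w\in V^\perp$ and $T:E\to V^\perp$ such that
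$$\Omega u=-b+w,\qquad\Omega x=\langle b,x\rangle u+Tx\quad(x\in E).$$
Put $\Lambda=\|b\|+\|w\|+2\|T\|_F/\sqrt h$.

**Lemma B.1.** *Suppose $\|\Omega\|\le3$ and $\Lambda\le3$, and let $(E',u')=(\exp(\Omega)E,\exp(\Omega)u)$. Whp,*
$$|\Phi-\Phi'|+|\Psi-\Psi'|\le C(\Lambda s+s^2),\qquad\|\bar r-\bar r'\|\le1.1\Lambda+Cs.$$

*Proof.* For $\Phi$, $\Psi$ and $r$, rotating the configuration by $\exp(x\Omega)$ amounts to replacing $G$ by $G\exp(x\Omega)$, which is again standard Gaussian. Almost surely this matrix is injective on $V$ for all $x\in[0,1]$, because the exceptional matrices have codimension $h\ge2$. Minkowski's inequality thus gives $\|F-F'\|_q\le\|\dot F\|_q$ for $F\in\{\Phi,\Psi,\bar r\}$, where the dot denotes the derivative in the direction $\dot G=G\Omega$.

Let $Z=G|_{V^\perp}$, which is independent of $G|_V$. Put $v=w-T\xi$ and $\eta=W^{-1}\xi$. Differentiating $G_E^\top Ge=0$ gives $\dot\xi=W^{-1}(\dot G_E^\top r+G_E^\top\dot Ge)$, where
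$$\dot G_E^\top r=\|r\|^2b+T^\top Z^\top r,\qquad\dot Ge=-Gb-\langle b,\xi\rangle Gu+Zv.$$
Using $\langle G\eta,Gb\rangle=\langle\xi,b\rangle$ and $\langle G\eta,Gu\rangle=\|\xi\|^2$, we obtain
$$\begin{aligned}
\dot r&=-\langle b,\xi\rangle r+(I-H)Zv-G_EW^{-1}(\|r\|^2b+T^\top Z^\top r),\\
\dot\Phi/2&=-\langle b,\xi\rangle+\langle r,Zv\rangle/\|r\|^2,\\
\dot\Psi/2&=-\langle b,\xi\rangle+\|e\|^{-2}\big(\|r\|^2\langle b,\eta\rangle+\langle r,ZT\eta\rangle+\langle G\eta,Zv\rangle\big).
\end{aligned}$$

Take $q=11t$. The following bounds also hold for fixed multiples of $q$, so products can be handled by Hölder's inequality. From $\xi\sim g/\chi_{h+1}$,
$$\|\langle b,\xi\rangle\|_q\le C\Lambda s,\qquad\|T\xi\|_q\le\|T\|_F/\sqrt h+Cs.$$
The vectors $\eta$ and $(\|\eta\|/\|\xi\|)\xi$ are both spherically distributed in $E$ and have the same norm, so they have the same law. Since $\|\eta\|/\|\xi\|\le\|W^{-1}\|$, (F3) gives
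$$\|\langle b,\eta\rangle\|_q\le CNh^{-2}\Lambda s,\qquad\|T\eta\|_q\le CNh^{-2}(\Lambda+s).$$
Moreover $\|G\eta\|\le\|W^{-1}\|^{1/2}\|e\|$. By (F3) and (9), $\|G\eta\|/\|e\|^2$ therefore has $L_q$-norm at most $C/\sqrt h$.

Given $G|_V$, each term $\langle x,Zx'\rangle$ in $\dot\Phi$ and $\dot\Psi$ is centered Gaussian with standard deviation $\|x\|\|x'\|$. Combining these bounds with (9) and $\sqrt{q/h}\le Cs$ yields
$$\|\dot\Phi\|_q+\|\dot\Psi\|_q\le Cs(\Lambda+s).$$

The component of $\dot r$ along $r$ does not affect $\bar r$, so
$$\|\dot{\bar r}\|\le\frac{\|(I-H)Zv\|}{\|r\|}+\|G_EW^{-1}z\|,\qquad z=\|r\|b+T^\top Z^\top\bar r.$$
Given $G|_V$, the first numerator is distributed as $\|v\|\chi_h$. The vector $Z^\top\bar r$ is standard Gaussian and independent of $G|_V$. Hence $z$ is independent of $G_E$, and the second term is distributed as $\|z\|/\chi_{h+1}$. By (F1),
$$\|\dot{\bar r}\|_q\le\big(\|w\|+\|T\|_F/\sqrt h\big)+\big(\|b\|+\|T\|_F/\sqrt h\big)+Cs=\Lambda+Cs.$$
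Finally, any $U$ satisfies $P(\|U\|>1.1\|U\|_q)\le1.1^{-11t}\le\exp(-t)$. ∎

For two configurations, labeled so that $h\ge h'$, define
$$a=\|u-u'\|,\qquad f^2=\operatorname{tr}\big(P'(I-P)\big)/h,\qquad D=\min\{1,\max(a,f)\}.$$

**Lemma B.2.** *Whp,*
$$|\Phi-\Phi'|+|\Psi-\Psi'|\le C(Ds+s^2),\qquad\|\bar r-\bar r'\|\le12D+Cs.$$

*Proof.* For $D\ge1/2$, use (9) and $\|\bar r-\bar r'\|\le2$. Suppose that $D<1/2$, and put $j=h-h'$.

The singular value decomposition of $P'|_E$ gives an orthonormal basis $(v_i)$ of $E$ and orthonormal vectors $v_i'=v_i\cos\vartheta_i+w_i\sin\vartheta_i$ in $E'$. Here $0\le\vartheta_i\le\pi/2$, the $w_i$ with $\vartheta_i>0$ are orthonormal in $E^\perp$, and
$$hf^2=j+\sum\sin^2\vartheta_i.$$
Let $E''\subset E'$ be the span of the $v_i'$. We pass from $(E,u)$ to $(E',u')$ in three steps.

*Step 1.* Take $\Omega=\sum\vartheta_i(w_iv_i^\top-v_iw_i^\top)$, so that $\exp(\Omega)E=E''$ and $w=0$. Since $\vartheta_i\le\frac\pi2\sin\vartheta_i$ and $P'u'=0$,
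$$\|b\|\le\tfrac\pi2\|P'u\|\le\tfrac\pi2a,\qquad\|T\|_F\le\tfrac\pi2f\sqrt h.$$
Lemma B.1 applies with $\Lambda\le\frac{3\pi}2D$. The image $u_1=\exp(\Omega)u$ satisfies $\|u_1-u\|\le\|\Omega u\|\le\frac\pi2a$.

*Step 2.* Rotate $u_1$ to $u'$ in their common plane, which is orthogonal to $E''$. Now $b=0$, $T=0$, and $\Lambda$ is the angle of rotation. Lemma B.1 applies with $\Lambda\le\frac\pi2(1+\frac\pi2)D$.

*Step 3.* Pass from $(E'',u')$, marked by double primes, to $(E',u')$. Since $j\le hf^2$ and $h'\ge3h/4$, (F1) gives, whp,
$$\big|\chi_j^2/\chi_{h'+i}^2-j/h'\big|\le C(fs+s^2),\qquad i=0,1.\tag{10}$$
The vector $r'$ is an orthogonal projection of $r''$, and $\|r''\|^2-\|r'\|^2\sim\chi_j^2$. As $1+j/h'=h/h'$, (10) shows that $|\Phi''-\Phi'|\le C(fs+s^2)$ whp. Also,
$$\|\bar r''-\bar r'\|^2=2\big(1-\|r'\|/\|r''\|\big)\le2\big(\|r''\|^2-\|r'\|^2\big)/\|r''\|^2,$$
so that $\|\bar r''-\bar r'\|\le\sqrt2f+Cs$ whp.

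For $\Psi$, apply (F4) to $E''$. The linear map $Jx=x-(W'')^{-1}G_{E''}^\top Gx$ is independent of $G_S$. We have $e''=Ju'$ and $e'=Jz$, where $z$ minimizes $\|G_Sz\|$ over $u'+(E'\cap E''^\perp)$. Thus $\|z\|^2\sim1+\chi_j^2/\chi^2_{h'+1}$, and
$$\Psi'-\Psi''=\log\frac{h'\|z\|^2}{h}+\log\frac{\|J\bar z\|^2}{\|Ju'\|^2}.$$
By (10), whp the first term is $O(fs+s^2)$ and the angle between $z$ and $u'$ is at most $\|z-u'\|\le C(f+s)$. Given $G_S$, the second term is the increment of $\Psi$ under a fixed rotation of the type in Step 2, through an angle below $\pi/2$. By Lemma B.1, it too is $O(fs+s^2)$ whp.

Add the three steps, noting that $1.1\big(\frac{3\pi}2+\frac\pi2(1+\frac\pi2)\big)+\sqrt2<12$. ∎

**Lemma B.3.** *Whp, $\|\bar r-\bar r'\|\ge D/2-Cs$.*

*Proof.* We first show, without using $h\ge h'$, that any unit vector $v$ that is a function of $G_S$ satisfies, whp,
$$|\langle Gv,\bar r-\bar r'\rangle|\le\|\bar r-\bar r'\|\,\big(\|G_Sv\|^2+(h+h')(1+Cs)\big)^{1/2}.\tag{11}$$
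Let $F=E'\cap\ker G_S$. Then $N-\dim F\le h+h'$. Also $GF\subset GE\cap GE'$, so $GF$ is orthogonal to $r$ and $r'$. The left side of (11) is therefore at most $\|\bar r-\bar r'\|\min_{x\in F}\|G(v-x)\|$.

Obtain $\check G$ from $G$ by replacing $G_S$ with an independent copy. By (F4), $\check G$ is standard Gaussian and independent of $G_S$. For $x\in F$,
$$\|G(v-x)\|^2=\|G_Sv\|^2+\|HG(v-x)\|^2\le\|G_Sv\|^2+\|\check G(v-x)\|^2.$$
Given $G_S$, the minimum of the last term over $F$ is stochastically at most $\chi^2_{N-\dim F}$. This proves (11).

Put $\beta=G^\top\bar r$. It is a function of $G_S$, and $\beta=\|r\|u+g$, with $g$ standard Gaussian in $V^\perp$ and independent of $\|r\|$.

If $a>0$, take $v=(u-u')/a$. Then $\langle v,u\rangle=-\langle v,u'\rangle=a/2$, so whp
$$\langle Gv,\bar r-\bar r'\rangle=\langle v,\beta-\beta'\rangle\ge(\sqrt h+\sqrt{h'})\,a/2-C\sqrt t.$$
Apply (11) with the two configurations interchanged. Whp its last factor is at most $(1+Cs)\sqrt{h+2h'}\le(1+Cs)(\sqrt h+\sqrt{h'})$. Hence $\|\bar r-\bar r'\|\ge a/2-Cs$.

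Next, given $\|r\|$, the variable $\|P'\beta\|$ is 1-Lipschitz in $g$ and has second moment at least $hf^2-1$. By (F1), $x=\|P'\beta\|/\sqrt h\ge f-Cs$ whp. If $x>0$, take $v=P'\beta/\|P'\beta\|$. Since $Gv\perp r'$, the left side of (11) equals $x\sqrt h$.

Given $(G_Su,\beta)$, the $h-1$ rows of $G_S$ in directions orthogonal to $G_Su$ vanish on $V$ and are standard Gaussian on $V^\perp$. Thus $\|G_Sv\|^2\le hx^2+h(1+Cs)$ whp, and (11) gives
$$\|\bar r-\bar r'\|\ge\frac{x}{\sqrt{x^2+3(1+Cs)}}\ge\frac{\min(f,1)}2-Cs.$$
This also holds if $x=0$. The bounds in terms of $a$ and $f$ together prove the lemma. ∎

## Appendix C. Calibration after refitting

Now $N=n-1$ and $h,h'\ge2k$. Let $G_A$ and $G_B$ be the two blocks of rows of $G$. For a configuration, let $R$ be the $B\times B$ block of $I-H$, and put $\ell=\sqrt k\,r_B/\operatorname{tr}R$.

**Lemma C.1.** *Fix two configurations and real numbers $\gamma,\gamma'$. For almost every $G_A$, the conditional probability that $\operatorname{cond}R\le10^4$, $\operatorname{cond}R'\le10^4$ and*
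$$\Big|\,\|\gamma e+\gamma'e'\|-\|\gamma\ell+\gamma'\ell'\|\,\Big|>Cs\big(|\gamma|\|\ell\|+|\gamma'|\|\ell'\|\big)$$
*is at most $C\exp(-t)$.*

*Proof.* Fix $G_A$ and write $Z=G_B$. Let $e_A$ be the vector $e$ computed from $G_A$. Let $Q$ be the inverse Gram matrix of $G_A$ on $E$, extended by zero. The least-squares updating formulas give
$$R=(I+ZQZ^\top)^{-1},\qquad r_B=RZe_A,\qquad e=e_A-QZ^\top r_B.$$
Since $e$ and $\ell$ are linear in $e_A$, we may rescale so that $\|e_A\|=\|e_A'\|=1$ and $|\gamma|+|\gamma'|=1$.

*Step 1: a dichotomy.* Put $\kappa=1+\operatorname{tr}Q+k\|Q\|$. Let $\mu_+$ and $\mu_-$ be the largest and the $k$th singular value of the block matrix $(I,ZQ^{1/2})$. Both are $\sqrt{\kappa/k}$-Lipschitz in $Z$, and $\operatorname{cond}R=\mu_+^2/\mu_-^2$.

By (F2), $E\mu_+\le\sqrt{3\kappa}$. Also $E\mu_+^2\ge\max(1+\operatorname{tr}Q,k\|Q\|)\ge\kappa/2$. By (F1), $\sqrt\kappa/2\le\mu_+\le2\sqrt\kappa$ except with probability $C\exp(-ck)$.

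If $E\mu_-<\sqrt\kappa/400$, then (F1) shows that $\operatorname{cond}R>10^4$ except with probability $C\exp(-ck)$, and the lemma follows. We may therefore assume that $E\mu_-\ge\sqrt\kappa/400$ for both configurations.

Let $\mathcal S$ be the set of $Z$ for which both configurations satisfy
$$\sqrt\kappa/800\le\mu_-\le\mu_+\le2\sqrt\kappa,\qquad\|Ze_A\|\le2\sqrt k.$$
Then $P(\mathcal S^c)\le C\exp(-ck)$. Define $\mathcal S_-$ by the same inequalities after deleting the first row $Z_1$ of $Z$. By eigenvalue interlacing, $\mathcal S\subset\mathcal S_-$.

*Step 2: concentration.* Put
$$U=ZQ^{1/2}/\sqrt\kappa,\quad z=Ze_A/\sqrt k,\quad M=\kappa R=(\kappa^{-1}I+UU^\top)^{-1},\quad\tau=\operatorname{tr}M/k.$$
On $\mathcal S$, the quantities $U$, $z$, $M^{-1}$ and $M$ are bounded in norm by $C$ and are $C/\sqrt k$-Lipschitz in $Z$. For $M$ this follows from the resolvent identity, applied to any two points of $\mathcal S$. Moreover $\tau\ge1/4$ on $\mathcal S$, and
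$$\ell=Mz/\tau,\qquad e=e_A-(kQ/\kappa)^{1/2}U^\top Mz,\qquad\|kQ/\kappa\|\le1.$$
Hence $F_1=\|\gamma e+\gamma'e'\|$, $F_2=\|\gamma\ell+\gamma'\ell'\|$, $M_{11}$ and $\tau$ are bounded by $C$ and $C/\sqrt k$-Lipschitz on $\mathcal S$. Each extends to all $Z$ with the same bounds. By (F1), each such function $F$ satisfies
$$P\big(\mathcal S\cap\{|F-E[F\mid\mathcal S]|>C\sqrt{x/k}\}\big)\le2\exp(-x),\qquad x\ge1.\tag{12}$$

*Step 3: the two centers agree.* The set $\mathcal S$ is invariant under row permutations, so $M_{11}$ and $\tau$ have the same mean given $\mathcal S$. By (12),
$$\|(M_{11}/\tau-1)1_{\mathcal S}\|_4\le C/\sqrt k.$$
Let $e_-$ be the fit computed without the row $Z_1$. The leave-one-out formulas read
$$\sqrt k\,\ell_1=(M_{11}/\tau)\,Z_1e_-,\qquad e-e_-=-(Z_1e_-)\,QZ^\top R\,\iota_1,$$
where $\iota_1$ is the first coordinate vector. On $\mathcal S$, $\|QZ^\top R\|\le C/\sqrt k$. On $\mathcal S_-$, $\|e_-\|\le C$ as in Step 2. The row $Z_1$ is independent of $(e_-,e_-',1_{\mathcal S_-})$, so $\|Z_1e_-1_{\mathcal S_-}\|_4\le C$.

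Put $v=\gamma e_-+\gamma'e'_-$, and write $\approx$ for equality up to $C/\sqrt k$. Then
$$\begin{aligned}
\|F_21_{\mathcal S}\|_2&=\|\sqrt k(\gamma\ell_1+\gamma'\ell_1')1_{\mathcal S}\|_2\approx\|Z_1v\,1_{\mathcal S}\|_2\approx\|Z_1v\,1_{\mathcal S_-}\|_2\\
&=\|v\,1_{\mathcal S_-}\|_2\approx\|v\,1_{\mathcal S}\|_2\approx\|F_11_{\mathcal S}\|_2 .
\end{aligned}$$
Here each switch between $\mathcal S$ and $\mathcal S_-$ costs at most $CP(\mathcal S^c)^{1/4}$, by Hölder's inequality.

By (12), $\|F_i1_{\mathcal S}\|_2\approx E[F_i\mid\mathcal S]$, and hence $|F_1-F_2|\le Cs$ whp. Finally, $\|z\|\ge1/2$ whp, so $\|\ell\|\ge c$ whp, and likewise for $\ell'$. ∎

**Lemma C.2.** *For two fixed configurations, whp $\operatorname{cond}R\le10^4$, $\operatorname{cond}R'\le10^4$,*
$$\|\ell\|/\|e\|=1+O(s),\qquad\text{and}\qquad\|\bar e-\bar e'\|=\|\bar r-\bar r'\|+O(s).$$

*Proof.* The matrix $I-H$ is a uniformly distributed projection of rank $h$. Thus
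$$R\sim(ZZ^\top)^{-1/2}Z_0Z_0^\top(ZZ^\top)^{-1/2},$$
where $Z$ is $k\times N$ standard Gaussian and $Z_0$ consists of its first $h$ columns. Since $k\le h/2$, (F2) shows that whp the singular values of $Z/\sqrt N$ and $Z_0/\sqrt h$ lie in $[1/4,7/4]$. Then $\operatorname{cond}R\le7^4$, and likewise for $R'$.

Apply Lemma C.1 with $(\gamma,\gamma')$ equal to $(1,0)$, $(0,1)$ and $(\sqrt{h/N},-\sqrt{h'/N})$. Together with (9), this gives $\|\ell\|/\|e\|=1+O(s)$ and $\|\bar e-\bar e'\|=\|\bar\ell-\bar\ell'\|+O(s)$ whp.

Each $x\in\{\bar r,\bar r',\bar r-\bar r'\}$ is spherically distributed in $\mathbb R^N$, so whp $\sqrt{N/k}\,\|x_B\|=\|x\|(1+O(s))$. As $\ell$ is a positive multiple of $r_B$, it follows that $\|\bar\ell-\bar\ell'\|=\|\bar r-\bar r'\|+O(s)$. ∎

## Appendix D. Proofs for Sections 3 and 4

Whenever a choice of $t$ below is less than one, the asserted probability bound is trivial for large $C$.

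**Proof of Proposition 3.1.** Mark quantities computed from $A$ by a tilde. For each model, $S(m)-\log\delta^2(m)=\tilde\Phi-\Psi$. Since $h/2\le h-k\le h$, we have $D\le\tilde D\le\sqrt2D$. Lemmas B.2 and B.3, applied to $G_A$, give whp
$$D/2-Cs\le\hat D(m,m')\le17D+Cs.$$
Lemma B.2, applied at both sample sizes, now proves (3). The left side of (4) equals $\|\bar e-\bar e'\|$. By Lemmas C.2 and B.3, it is whp at least $D/2-Cs\ge\hat D(m,m')/34-Cs$. ∎

**Proof of Corollary 3.2.** Work on the event that (3) and (4) hold for all pairs. Its complement has probability at most
$$\min\{1,C(\#\mathcal M)^2\exp(-t)\}\le C\,\#\mathcal M\exp(-t/2).$$
Put $x=\hat D(\hat m_1,\hat m_2)$, $z=\hat D(\hat m_1,m_\circ)$, $\delta_i=\delta(\hat m_i)$ and $\delta_+=\max(\delta_1,\delta_2)$. By (5),
$$S(\hat m_1)\le S(\hat m_2)\le S(m_\circ)+\lambda(x^2-z^2).$$
Since $\hat D(\hat m_2,m_\circ)\le x+z$, (3) gives
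$$\log\big(\delta_+^2/\delta^2(m_\circ)\big)\le\lambda(x^2-z^2)+C(x+z)s+Cs^2.$$
By (5) we also have $0\le S(\hat m_2)-S(\hat m_1)\le4\lambda$. For small $s$, (3) therefore implies
$$\min(\delta_1,\delta_2)\ge0.9\,\delta_+.\tag{13}$$
Using (4) and (13),
$$\begin{aligned}
\delta_\diamond^2&=(\tfrac23\delta_1+\tfrac13\delta_2)^2-\tfrac29\delta_1\delta_2\big(2-2\operatorname{corr}(\hat m_1,\hat m_2)\big)\\
&\le\delta_+^2\big(1-x^2/5780+Cxs\big).
\end{aligned}$$
Because $0<\lambda<1/5780$, it follows that
$$\log\frac{\delta_\diamond^2}{\delta^2(m_\circ)}\le-\Big(\frac1{5780}-\lambda\Big)x^2-\lambda z^2+C(x+z)s+Cs^2\le Cs^2.$$
Take $t=ck\epsilon$. ∎

**Proof of Theorem 4.1.** Condition on the contrasts in $A$, which fixes the selected pair. If (6) holds, then
$$\hat\delta\ge\tfrac16\|\ell(\hat m_1)\|\ge\tfrac17\big(\tfrac23\|\ell(\hat m_1)\|+\tfrac13\|\ell(\hat m_2)\|\big).$$
Apply Lemma C.1 with $\gamma=\frac23\sigma(\hat m_1)$ and $\gamma'=\frac13\sigma(\hat m_2)$. It shows that, whp, (6) implies $|\delta-\hat\delta|\le Cs\hat\delta$.

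For the fit on $A$, whether or not it is used, the ratio of estimated to true variance is distributed as $\chi_k^2/k$. A union bound over the two cases gives $|\log(\hat\delta/\delta)|\le Cs$ whp. Also $\nu/\delta\sim N(0,1/n)$, and
$$\|\hat{\mathbb L}-\mathbb L\|_{TV}\le C\big(|\nu|/\delta+|\log(\hat\delta/\delta)|\big).$$
Take $t=ck\epsilon^2$. ∎

**Proof of Theorem 4.2.** The coverage error is at most $\|\hat{\mathbb L}-\mathbb L\|_{TV}$, so (7) follows from Theorem 4.1.

For (8), take $t=ck$ with $c$ small. Apply (13), and apply Lemma C.2 to every model. This shows that (6) holds except with probability $C\#\mathcal M\exp(-cd)$. When (6) holds, $\delta=\delta_\diamond$, so (8) follows from Theorem 4.1 and Corollary 3.2. ∎

## Appendix E. Proof of Theorem 5.1

Put $L=\log K$. We first treat a low-dimensional problem with $d+1$ observations, and then embed it in (2).

**A reduced problem.** Let $j$ be uniform on a finite set. We observe $d+1$ independent copies of a centered Gaussian vector $w=(w_0,\dots,w_K)$ with law $Q_j$. A possibly randomized rule returns $\omega>0$ and $v\in\mathbb R^{K+1}$ with $v_0=1$. Define
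$$|v|_j^2=\operatorname{Var}_j(v^\top w),\qquad\sigma_j^2=\min_{i\ge1}\operatorname{Var}_j(w_0\mid w_i),$$
$$\Delta=\max\{\log(|v|_j/\omega),\ \log(\omega/\sigma_j)\}\ \ge\ \tfrac14\log(|v|_j^2/\sigma_j^2).$$

We use two standard testing bounds (Tsybakov, 2009, Chapter 2). For two laws with Kullback–Leibler divergence at most $I$, the average error probability is at least $\exp(-I)/4$. For $K$ laws, each within divergence $I$ of a reference law, it is at least $1-(I+\log2)/L$.

*(a)* Fix $b>0$. Let the coordinates of $w$ be independent, with $w_1,\dots,w_K$ standard normal and with the standard deviation of $w_0$ equal to $1$ or $\exp(2b/\sqrt d)$. Then $\Delta\ge|\log(\omega/\sigma_j)|$. For large $d$, the two sample laws have divergence at most $Cb^2$. Hence $P(\Delta\ge b/\sqrt d)\ge\exp(-Cb^2)/4$.

In (b) and (c), assume $4\le L\le d$, let $j\in\{1,\dots,K\}$, and put $\gamma=\sqrt{L/(4d)}\le1/2$. In both cases each sample law has divergence at most $(d+1)\gamma^2/2\le L/4$ from the law with $\gamma=0$. Every estimator of $j$ thus errs with probability at least $1/2$.

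*(b)* Let $w_1,\dots,w_K$ and $w_0-\gamma w_j$ be independent standard normal. Then $\sigma_j=1$ and
$$|v|_j^2=1+\|(v_1,\dots,v_K)+\gamma\iota_j\|^2,$$
where $\iota_j$ is the $j$th coordinate vector. Estimate $j$ by minimizing this expression. When the estimate is wrong, $|v|_j^2\ge1+\gamma^2/2$. Hence $P(\Delta\ge cL/d)\ge1/2$.

*(c)* Let $w_0$ and the differences $w_i-w_0$ be independent with variance one, except that $w_j-w_0$ has variance $1-\gamma$. Then
$$\sigma_j^2=\frac{1-\gamma}{2-\gamma}\le\frac{1-\gamma/2}2.$$
Suppose that $v$ has at most one nonzero entry besides $v_0$. Unless that entry is $v_j$, we have $|v|_j^2\ge1/2$. For such rules, $P(\Delta\ge c\sqrt{L/d})\ge1/2$.

**Embedding.** Let $p=n-d-2$, and let $z\in\mathbb R^p$ be standard normal and independent of $w$. Take the response and $K$ regressors to be the coordinates of $w+\mu+\Gamma z$. Model $m_i$ contains the intercept, $z$, and the $i$th of these regressors, so $|m_i|=n-d$. All further regressors are independent standard normal. They serve only as randomization, and nonzero slopes on them increase the prediction variance.

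Regress on $(1,z)$. The sample is then equivalent to three parts:

* the observations of $z$;
* $d+1$ residual contrasts, which are independent copies of $w$ and are independent of the observations of $z$;
* the estimates $(\hat\mu,\hat\Gamma)=(\mu,\Gamma)+(\Xi_0,\Xi)$.

Let $W$ be the centered Gram matrix of the observations of $z$. Given $j$ and the first two parts, $\Xi^\top v\sim N(0,|v|_j^2W^{-1})$ for each fixed $v$.

Give the entries of $(\mu,\Gamma)$ independent $N(0,\tau^2)$ priors and let $\tau\to\infty$. A fixed shift changes this prior by $o(1)$ in total variation. By dominated convergence, we may therefore treat $(\hat\mu,\hat\Gamma)$ as independent of $j$ and of the samples of $z$ and $w$, at a cost of $o(1)$ in every probability. We do so, with $\Gamma=\hat\Gamma-\Xi$.

The error of an affine predictor has conditional variance
$$\delta^2\ge|v|_j^2+\|\beta-\Xi^\top v\|^2,$$
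where $v$ and $\beta$ are functions of the data and $v_0=1$. Least squares in a model attaining $\sigma_j$ gives
$$\delta^2(m_\circ)\le|\hat v|_j^2+\|\Xi^\top\hat v\|^2,$$
where $\hat v$ depends only on $j$ and the residual contrasts. We have $|\hat v|_j^2/\sigma_j^2\sim1+\chi_1^2/\chi_{d+1}^2$, which is at most $\exp(1/\sqrt d)$ with probability tending to one as $d\to\infty$.

Put $\kappa=n/(d+2)$. For an independent standard Gaussian $g$, $\|W^{-1/2}g\|^2\sim\chi_p^2/\chi^2_{d+2}$. So there is a universal $C_0$ such that
$$\big|\log(1+\|W^{-1/2}g\|^2)-\log\kappa\big|\le C_0/\sqrt d$$
with probability at least $0.99$. On a set of $z$-samples of probability at least $0.9$, this inequality has conditional probability at least $0.9$.

Fix such a $z$-sample, and condition also on $j$ and on the rest of the data. By Anderson's (1955) inequality, $\|\beta-\Xi^\top v\|$ is stochastically at least $\|\Xi^\top v\|$. Hence, with conditional probability at least $0.8$,
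$$\delta^2\ge\kappa\exp(-C_0/\sqrt d)\,|v|_j^2\qquad\text{and}\qquad\delta^2(m_\circ)\le\kappa\exp(C_0/\sqrt d)\,|\hat v|_j^2.$$
Given the $z$-sample, $v$ and $\omega=\check\delta/\sqrt\kappa$ form a randomized rule in the reduced problem. On the events just described,
$$\max\Big\{\log\frac{\delta}{\check\delta},\ \log\frac{\check\delta}{\delta(m_\circ)}\Big\}\ge\Delta-\frac{C_0+1}{\sqrt d}.\tag{14}$$

Take $b=2(C_0+1)$. Use family (b), or family (c) for single-model intervals, if $L\ge4$ and its lower bound on $\Delta$ exceeds $b/\sqrt d$. Otherwise use family (a). For $d\ge d_0$, with probability at least $c$, the left side of (14) is then at least $c(d^{-1/2}+L/d)$. For single-model intervals it is at least $c\sqrt{(1+L)/d}$.

Finally, suppose $\log(\delta/\check\delta)\ge x$ with $0<x\le1$. The conditional coverage is then at most
$$P\big(|N(0,1)|\le q_{\alpha/2}\exp(-x)\big)\le1-\alpha-c_\alpha x.$$
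The supremum over the processes (2) is at least the prior average, so the theorem follows after decreasing $c_\alpha$. ∎
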